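# MODEL-FREE INTEGRAL CONTROL AND ABSOLUTE STABILITY OF MEAN FIELD GAMES OF PATIENT LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator can try to hold the mean temperature or power of many self-interested loads at a target by feeding the integrated tracking error into their costs. We study whether the resulting equilibria reach the target when this integral multiplies the regulated output. The population is infinite and has no common noise. We assume that its mean cost, output and output slew rate are bounded, and that it can forget its state exponentially fast. Saturation, on/off switching, nonconvex costs and degenerate noise are allowed. If the agents do not discount and the target is strictly attainable, every equilibrium converges to the target, whatever the gain $\mu$. For a small discount rate $\delta$, the long-run mean square error is $O((\delta/\mu+\delta^2)^{2/3})$, which is sharp for $\delta\le\mu\le1/\delta$. Without discounting, a repetitive version rejects in mean square every disturbance of known period that can be rejected at all. Finally, we characterize the linear laws with integral action that work for all such populations as $\delta\to0$. Up to the strictness of one inequality, they are those admitting a multiplier of O'Shea–Zames–Falb type. For rational laws this gives the exact robustness margin.

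## 1. Introduction

Space heaters, water heaters and similar devices store enough energy to absorb part of the fluctuations of renewable generation. Their aggregate behavior has long been described by statistical models [2,3]. Mean field games (MFG's) [4,5] add a way of coordinating them: an aggregator broadcasts a cost coefficient, and each device optimizes locally. However, the aggregator knows little about the dwellings, their constraints or the preferences of their occupants.

Integral action is the classical remedy for such ignorance. Kizilkale, Salhab and Malhamé [1] brought it into MFG's by making a cost coefficient the integral of the collective tracking error. For linear quadratic heaters they prove that an equilibrium exists. They leave open whether it is *desirable*, meaning that the mean converges to the target. They support robustness to mismodeling by simulation, and list saturation and richer disturbance classes as future work. The underlying question is whether integral control can be trusted when the plant is an unknown population that anticipates the controller.

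Related designs start from a model of the agents, as in the inverse Nash approach of [6] and the distribution steering of [7], or impose market clearing as a constraint [8]. Dynamic prices are analyzed for linear quadratic agents in [9], and passivity of a linearized load population is proved in [10]. Convergence theorems for nonlinear MFG's treat couplings without memory. They rely on monotonicity or near monotonicity with a convex Hamiltonian [11–13], or on a potential structure [14]. Non-monotone couplings can produce oscillating equilibria [15]. None of these results covers an integrator in feedback with a general population.

In this paper we answer the question for populations that have bounded aggregates and can forget their state (Assumptions A1 and A2). Without discounting, every equilibrium converges to any strictly attainable target, at any gain. We find the worst-case order of the error caused by a small discount rate, and we treat periodic disturbances. We then characterize, up to a borderline case, all linear laws with integral action that share this property. Some of them violate Lasry–Lions monotonicity at every frequency.

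On the technical level, everything rests on one deviation: an agent may reproduce the behavior of the population a little earlier or later. In equilibrium, no such time shift can be cheaper. This is a revealed preference argument in the spirit of [16], and it needs no value function, uniqueness or stationary solution. The resulting inequality is the one that O'Shea [17] and Zames and Falb [18] used for static monotone nonlinearities. We prove conversely that any trigonometric polynomial regime satisfying it is an equilibrium of some population.

The passage from this converse to multipliers is a duality argument like those of [19–21]. Exactness of the multiplier test is proved in [20] for a class of dynamic operators, and in [21] for nonlinearities lifted to higher dimensions. For scalar static nonlinearities the test is not necessary [22]. Our bound on the integrator adapts the drift argument for virtual queues [23].

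Our game differs from that of [1] in three ways. Controls are bounded, the integrator keeps its sign, and the coefficient multiplies the regulated output rather than a squared temperature deviation. Section 5 shows that the results fail without the last change. We treat only the infinite population limit.

Section 2 describes the loads and the game. Section 3 contains the tracking theorems, Section 4 the multiplier theorem, and Section 5 examples. Proofs are in the appendices.

As for notation, $|\cdot|$ and $\cdot$ are the Euclidean norm and inner product, and $\|k\|$ is the total variation of a measure $k$. The letter $C$ denotes constants that may change from line to line.

## 2. LOAD POPULATION MODELS

### 2.1 Individual Loads

There are finitely many types $s$, in proportions $n_s>0$. We omit the type index where possible. A load has a state $x_t\in\mathbb R^n$, a mode $j_t$ in a finite set, and a control $u_t$ in a compact metric space. The state obeys

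$$dx_t=f(x_t,j_t,u_t)\,dt+\sigma\,dw_t, \tag{1}$$

and the mode jumps from $j$ to $j'\ne j$ at rate $\lambda(j,j',u_t)$. Different loads have independent noises. The constant matrix $\sigma$ may be zero. Controls are nonanticipative, and may be randomized and relaxed.

A load has a private cost rate $\ell(x,j,u)$ and an output $h(x,j)\in\mathbb R^d$. We call the model *standard* if the following conditions hold.

- The function $f$ is continuous and uniformly Lipschitz in $x$. For some $a_0>0$,
$$(f(x,j,u)-f(x',j,u))\cdot(x-x')\le-a_0|x-x'|^2. \tag{2}$$
- The rates are continuous in $u$, and $\max_u\lambda(j,j',u)>0$ for $j\neq j'$.
- The cost $\ell$ is continuous, and locally Lipschitz in $x$ with a constant of polynomial growth. The output $h$ is $C^2$ in $x$, with derivatives of polynomial growth.
- The initial state has moments of all orders.

This covers saturated thermal models of dwellings, and on/off heaters that control their switching rates and pay for each switch. The output may be temperature, power, or a vector of powers on several feeders.

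Our counterexamples use the *cycling load*. It has one type, one mode, no noise, and the state $(\zeta,x)\in\mathbb C\times\mathbb R$, starting at $(1,0)$:

$$\begin{aligned}
&\dot\zeta=(i\omega_0-1)\zeta+u,\qquad \dot x=-x+v,\qquad |u|\le1,\ |v|\le1,\\
&\ell=c\,(|u-\zeta|+|v|),\qquad h=x+\operatorname{Re}\sum_{n=1}^{n_0}a_n\zeta^n .
\end{aligned} \tag{3}$$

Here $c,\omega_0>0$ and the $a_n$ are real. Its *nominal* control $u=\zeta$, $v=0$ costs nothing and produces the output $\sum_na_n\cos n\omega_0t$.

### 2.2 The Aggregate Model

Fix a target $y\in\mathbb R^d$. A choice of control for each type produces a mean cost, a tracking error and an integrated error:

$$L_t=\sum_sn_s\mathbb E\,\ell^s(x^s_t,j^s_t,u^s_t),\qquad \xi_t=\sum_sn_s\mathbb E\,h^s(x^s_t,j^s_t)-y,\qquad I_t=\int_0^t\xi_r\,dr. \tag{4}$$

We call $\pi=(L,\xi)$ a *plan*, and identify a population with its set of plans $\mathcal P$. Plans converge if $L$ converges weak-$*$ and $\xi$ converges locally uniformly. The theorems use only the following properties of $\mathcal P$, where $B,a,\kappa>0$.

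**A1** (bounded aggregates): Every plan satisfies $|L_t|\le B$, $|\xi_t|\le B$ and $|\xi_t-\xi_r|\le B|t-r|$.

**A2** (forgetting): For all plans $\pi,\pi'$ and all $t,t'\ge0$, there is a plan $\pi''$ equal to $\pi$ on $[0,t)$ such that
$$|L''_{t+r}-L'_{t'+r}|+|\xi''_{t+r}-\xi'_{t'+r}|\le Be^{-ar}\quad\text{for a.e. }r\ge0.$$

**A3** (strictly attainable target): For every unit vector $p\in\mathbb R^d$, some plan satisfies $p\cdot I_T\le B-\kappa T$ for all $T\ge0$.

For heaters, A3 holds when $y$ lies strictly between the steady outputs with all devices off and with all devices on. For the cycling load with $y=0$, it holds by taking $u=0$ and $v=\pm1$.

We write **A2($H$)** when A2 is required only for $t'-t\in H\mathbb Z$.

**Proposition 1.** *A standard model satisfies A1 and A2 for some $B,a$, and $\mathcal P$ is convex and compact. The same holds with A2($H$) if $f$ and $\ell$ also depend continuously and $H$-periodically on time, with uniform constants, and the target is Lipschitz and $H$-periodic.*

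### 2.3 The Collective Target Tracking Game

The aggregator broadcasts a coefficient $q_t\in\mathbb R^d$. Each agent pays $\ell+q_t\cdot h$ per unit time and discounts at rate $\delta\ge0$. Up to a term that no agent controls, the mean cost of a plan $\pi'$ is

$$J_T(\pi';q)=\int_0^Te^{-\delta t}\,(L'_t+q_t\cdot\xi'_t)\,dt. \tag{5}$$

The types choose their controls separately. Minimizing the mean cost therefore amounts to each type minimizing its own.

With a gain $\mu>0$, we consider three coefficient laws:

$$q_t=\mu I_t, \tag{6}$$

$$q_t=\mu I_t+\int_{[0,t]}\xi_{t-r}\,k(dr), \tag{7}$$

$$q_t=q_{t-H}+\mu\xi_t,\qquad q=0\text{ on }[-H,0). \tag{8}$$

In (7), $k$ is a real measure on $[0,\infty)$ whose variation has an exponential moment. This law has transfer function $K(s)=\mu/s+\int e^{-sr}k(dr)$. Law (8) is a repetitive controller [24]. Under A1, each law gives $|q_t|\le C(1+t)$, and $q$ depends continuously on $\xi$ for locally uniform convergence.

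**Definition 1.** Let $q$ be the coefficient generated by a plan $\pi$. Then $\pi$ is a *Nash equilibrium* if
$$\limsup_{T\to\infty}\,[J_T(\pi';q)-J_T(\pi;q)]\ge0\quad\text{for all }\pi'\in\mathcal P.$$
For $\delta>0$, *equilibrium* means Nash equilibrium. For $\delta=0$, it means either a Nash equilibrium or a plan that is a limit of Nash equilibria with discount rates $\delta_n\downarrow0$.

For $\delta>0$ this is the usual mean field equilibrium. For $\delta=0$ the displayed condition is weak overtaking optimality [25]. Our results for $\delta=0$ hold for both kinds of equilibrium.

**Proposition 2.** *If A1 holds and $\mathcal P$ is nonempty, convex and compact, then each of the laws (6)–(8) has an equilibrium for every $\delta\ge0$.*

Performance is measured by

$$\mathcal E=\limsup_{T\to\infty}\frac1T\int_0^T|\xi_t|^2\,dt. \tag{9}$$

## 3. EQUILIBRIUM ANALYSIS

### 3.1 The Time Shift Inequality

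Time averages need not exist, so we use generalized ones. A *mean* is a functional $\langle\varphi\rangle=\lim_n T_n^{-1}\int_0^{T_n}\varphi_t\,dt$ on bounded measurable functions, where $T_n\to\infty$ and the limit is taken along a free ultrafilter. A mean is linear, positive and shift invariant, and it ignores bounded time intervals. For any plan, some mean has $\langle|\xi|^2\rangle=\mathcal E$.

**Lemma 1.** *Assume A1 and A2. Let $\pi$ be an equilibrium, and put $\Lambda_t=B\int_0^\infty e^{-ar}(1+|q_{t+r}|)\,dr$. Then, for every plan $\pi'$ and all $t,t',T\ge0$,*

$$\int_0^Te^{-\delta r}\big[L_{t+r}-L'_{t'+r}+q_{t+r}\cdot(\xi_{t+r}-\xi'_{t'+r})\big]dr\le\Lambda_t+e^{-\delta T}\Lambda_{t+T}. \tag{10}$$

*If $q$ is bounded, then for every mean and every $\tau\in\mathbb R$,*

$$\langle q_t\cdot(\xi_t-\xi_{t+\tau})\rangle\le\frac{\delta B}{a}\big(1+\langle|q|\rangle\big). \tag{11}$$

*Under A2($H$) in place of A2, (10) holds for $t'-t\in H\mathbb Z$.*

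To see why this forces tracking, take $\delta=0$ and $q=\mu I$, and suppose that $I$ is bounded. Let $R(\tau)=\langle I_t\cdot I_{t+\tau}\rangle$. Then (11) says that $R'(\tau)\ge R'(0)=0$ for all $\tau$. An even nondecreasing function is constant, so $\langle|\xi|^2\rangle=-R''(0)=0$. It remains to exclude windup of the integrator and to make this argument quantitative.

### 3.2 Tracking Theorem

**Theorem 1.** *Assume A1 and A2, and use the integral law (6) with any gain $\mu>0$.*

*i. Let $\delta=0$. If some plan satisfies $I_T=o(T)$, then every equilibrium has $\mathcal E=0$.*

*ii. Let $\delta=0$ and assume A3. In every equilibrium, $q$ is bounded and $\xi_t\to0$. The total time during which $|\xi_t|\ge\varepsilon$ is at most $C\varepsilon^{-3}$, where $C$ depends only on $B,a,\kappa,\mu$.*

*iii. Assume A3. There are $\delta_0,C>0$, depending only on $B,a,\kappa$, such that for $0\le\delta\le\delta_0$ every equilibrium has bounded $q$ and*
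$$\mathcal E\le C\Big(\frac\delta\mu+\delta^2\Big)^{2/3}. \tag{12}$$

*iv. Whenever $0<\delta\le\mu\le1/\delta$, some cycling load satisfies A1–A3 with $(B,a,\kappa)=(6,1,1)$ and has a Nash equilibrium with $\mathcal E=\frac12(\delta/\mu)^{2/3}$.*

The hypothesis in (i) is necessary, because $\mathcal E=0$ implies $I_T=o(T)$. Integral control thus achieves, in mean square, every constant target that a planner with full knowledge and authority could achieve on average.

In the range of (iv) we have $\delta^2\le\delta/\mu$, so (12) is sharp there. In particular, exact tracking for all populations requires $\delta=0$. When the cost is prescribed to the devices, as in [1], the designer is free to make this choice.

### 3.3 Periodic Disturbances

Now let ambient temperature, occupancy and target follow unknown profiles with a known period $H$, such as one day.

**Theorem 2.** *Assume A1 and A2($H$), let $\delta=0$, and use the law (8) with any $\mu>0$. If some plan has $\mathcal E=0$, then every equilibrium has $\mathcal E=0$.*

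## 4. UNIVERSAL COEFFICIENT LAWS

Meters and broadcast channels add dynamics to the integrator. We therefore ask which laws of the form (7) retain its guarantee.

**Definition 2.** The law $K$ is *universal* if the following holds for every population satisfying A1–A3. For each $\varepsilon>0$ there is $\delta_\varepsilon>0$ such that all equilibria with $0\le\delta\le\delta_\varepsilon$ have $\mathcal E\le\varepsilon$.

The next lemma is a converse of (11). For trigonometric polynomials, optimality imposes nothing beyond the time shift inequality.

**Lemma 2.** *Let $K$ be of the form (7). Suppose that $\omega_0>0$ and real numbers $a_1,\dots,a_{n_0}$, not all zero, satisfy*
$$\sum_na_n^2\operatorname{Re}\big[K(in\omega_0)(1-e^{-in\omega_0\tau})\big]\le0\quad\text{for all }\tau\in\mathbb R. \tag{13}$$
*Then, for $y=0$ and $c$ large enough, the nominal plan of the cycling load (3) is a Nash equilibrium for every $\delta\ge0$. In particular, $K$ is not universal.*

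Let $\mathcal M$ be the set of *multipliers*

$$M(\omega)=ib\omega+\int_{[-\infty,\infty]}m(\omega,\tau)\,\nu(d\tau),\qquad m(\omega,\tau)=\Big(1-e^{-i\omega\tau}-\frac{i\omega\tau}{1+\tau^2}\Big)\frac{1+\tau^2}{\tau^2}. \tag{14}$$

Here $b\in\mathbb R$, $\nu$ is a finite nonnegative measure, $m(\omega,0)=\omega^2/2$ and $m(\omega,\pm\infty)=1$.

By the Lévy–Khintchine formula [26], $\mathcal M$ is the cone of continuous negative definite functions on $\mathbb R$. It contains the Popov multipliers $1+ib\omega$. It also contains the O'Shea–Zames–Falb multipliers $1-\int e^{-i\omega\tau}\rho(d\tau)$, where $\rho\ge0$ and $\|\rho\|\le1$.

**Theorem 3.** *Let $K$ be of the form (7).*

*i. If some $M\in\mathcal M$ has $\operatorname{Re}[M(\omega)K(i\omega)]>0$ for all $\omega\ne0$, then $K$ is universal.*

*ii. If no nonzero $M\in\mathcal M$ has $\operatorname{Re}[M(\omega)K(i\omega)]\ge0$ for all $\omega\ne0$, then $K$ is not universal. Some cycling load then has a plan with nonzero periodic error that is a Nash equilibrium for every $\delta\ge0$.*

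*iii. Let $K$ be rational. Let $\mathcal D_\varepsilon$ be the set of real, proper, stable rational functions $\Delta$ with $\sup_\omega|\Delta(i\omega)|\le\varepsilon$. With $\varepsilon$ ranging over $[0,1)$ and $\sup\emptyset=0$,*
$$\begin{aligned}&\sup\{\varepsilon:\ K(1+\Delta)\text{ is universal for all }\Delta\in\mathcal D_\varepsilon\}\\&\qquad=\sup\{\varepsilon:\ \text{some }M\in\mathcal M\text{ has }\operatorname{Re}[MK]>\varepsilon|MK|\text{ for all }\omega\neq0\}.\end{aligned} \tag{15}$$

Parts (i) and (ii) leave undecided the laws for which only the non-strict inequality can be met. Part (iii) has no such gap.

## 5. EXAMPLES

*The integrator.* For $K=\mu/s$, the multiplier $M=i\omega$ gives $MK=\mu$. Universality therefore survives every stable rational multiplicative error of norm less than one.

*A filtered meter.* For $K=\mu/(s(1+\theta s))$ with $\theta>0$, the same multiplier gives $\operatorname{Re}[MK]=\mu/(1+\theta^2\omega^2)>0$. This law is universal at every gain. Yet $\operatorname{Re}K(i\omega)<0$ for all $\omega\neq0$, so the coupling violates the time-averaged Lasry–Lions inequality at every frequency.

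*Two lags, or a delay.* If $K(i\omega_0)\in(-\infty,0]$ for some $\omega_0>0$, then (13) holds with one harmonic. Hence an integrator followed by two first order lags, or by a delay, is not universal at any gain.

*The Nyquist plot does not decide universality.* Suppose that $\arg K(2i)=\alpha\in(0,\pi)$ and $\arg(-K(i))\in(0,\alpha/2]$. Then there are $r\in(0,1]$ and real $a_1,a_2$ with
$$a_1^2K(i)=-(1+re^{i\alpha}),\qquad a_2^2K(2i)=\tfrac r2e^{i\alpha}.$$
With $\omega_0=1$, the sum in (13) equals $-(1-\cos\tau)(1-r\cos(\tau-\alpha))\le0$. So $K$ is not universal.

For small $\gamma>0$ this applies to
$$K(s)=\frac{(s^2+\gamma s+2)(s^2+\gamma s+4)}{s(s+\gamma)(1+\gamma^2s)^2},$$
since $\alpha\to\pi/2$ and $\arg(-K(i))\sim7\gamma/3$ as $\gamma\to0$. For $\omega>0$, the phase of this law is
$$-\pi+\arctan(\gamma/\omega)+\theta_1+\theta_2-2\arctan(\gamma^2\omega),$$
where $\theta_1,\theta_2$ are the phases of the numerator factors. For $\gamma\le1/4$, both lie strictly between $\arctan(\gamma^2\omega)$ and $\pi-\arctan(\gamma/\omega)$. The phase thus stays in $(-\pi,\pi)$, and the Nyquist plot never meets $(-\infty,0]$.

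*Pricing one quantity and regulating another.* In [1], the coefficient $\mu|I_t|$ multiplies half the squared distance to a comfort limit $z$, while the mean temperature is regulated. This design is not universal.

Take the dynamics and private cost in (3). Give each dwelling two zones, with temperatures $z+(2+x)\cos\phi$ and $z+(2+x)\sin\phi$, where $\phi=\frac\pi4+\frac12\operatorname{Re}\zeta$. Along the nominal plan, their mean is periodic and nonconstant. Let $y$ be its time average. Then A3 holds and $q=\mu|I|$ is bounded.

The priced quantity, summed over the zones, is $(2+x)^2/2$. It does not depend on $\zeta$. Since $|x|\le1$ and $\int_0^T|x|\le\int_0^T|v|$, the nominal plan is optimal on every horizon once $c\ge3\sup q$. It is therefore a Nash equilibrium for every $\delta\ge0$, and it oscillates forever.

## 6. CONCLUDING REMARKS

Under A1–A3, integral control of a patient population requires neither a model nor a small gain, provided the coefficient multiplies the regulated output. Any persistent oscillation would reward an agent who shifts it in time. The same deviation yields the sharp effect of discounting, the rejection of periodic disturbances, and the multiplier characterization.

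Like any mean field equilibrium, ours presumes that agents anticipate the coefficient correctly. We have not studied how they might learn it. Common noise and feedback from a finite sample also need new arguments, because an agent cannot advance a random signal in time.

## Appendix A. Preliminary results

**Proof of Proposition 1.** It suffices to treat one type. By (2), $x\cdot f\le-a_0|x|^2+C|x|$. Itô's formula then bounds every moment of $x_t$, uniformly in $t$ and in the control. Hence $L$ and $\xi$ are bounded. Itô's formula for $h$ bounds $\dot\xi$, which gives A1.

For A2, realize $\pi$ and $\pi'$ independently, and follow $\pi$ until time $t$. From then on, drive (1) with the increments of $w'_{t'+r}$. While $j''_{t+r}\ne j'_{t'+r}$, use a control that maximizes the rate of jumping to $j'_{t'+r}$, and generate the jumps with independent clocks. Let $\vartheta$ be the first $r$ at which the modes agree. After $\vartheta$, copy the control and the mode of the primed process.

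This is admissible in the joint filtration, and $\mathbb P(\vartheta>r)\le e^{-\lambda_0r}$ for some $\lambda_0>0$. The noise cancels in $D_r=x''_{t+r}-x'_{t'+r}$, so (2) gives
$$\tfrac{d}{dr}|D_r|\le-a_0|D_r|+C(1+|x'_{t'+r}|)\mathbf 1_{\{r<\vartheta\}}.$$
By Hölder's inequality and the moment bounds, $\mathbb E|D_r|^2$ decays exponentially, with uniform constants. The same then holds for the differences of mean costs and mean outputs. This is A2.

Compactness follows from the usual relaxed control argument [27]. The laws of state, mode and relaxed control are tight by Aldous's criterion. They are characterized by martingale identities that are linear in the law. These identities pass to weak limits, because the coefficients are continuous and all moments are bounded. The laws therefore form a convex compact set, and $\mathcal P$ is its image under a continuous affine map.

In the periodic case, the same coupling works whenever $t'-t\in H\mathbb Z$. ∎

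**Proof of Proposition 2.** Let $\delta>0$, and write $q[\pi]$ for the coefficient generated by $\pi$. The map $(\pi',\pi)\mapsto J_\infty(\pi';q[\pi])$ is affine in $\pi'$. It is jointly continuous because $|q_t|\le C(1+t)$. The best response correspondence thus has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point. For $\delta=0$, take a convergent sequence of such fixed points with $\delta_n\downarrow0$. ∎

**Proof of Lemma 1.** First let $\pi$ be a Nash equilibrium. Use A2 to leave $\pi$ at time $t$ and imitate $\pi'$ from its time $t'$. Use A2 again at time $t+T$, to imitate $\pi$ from its time $t+T$.

The resulting plan approaches $\pi$ exponentially, while $q$ grows at most linearly. Its excess cost over $\pi$ is therefore an absolutely convergent integral, even for $\delta=0$. By Definition 1 this excess is nonnegative. Multiplied by $e^{\delta t}$, it is at most the right side of (10) minus the left side. This proves (10), and A2($H$) suffices when $t'-t\in H\mathbb Z$.

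For fixed $\pi',t,t',T$, inequality (10) passes to the limit along convergent Nash equilibria with $\delta_n\downarrow0$. It therefore holds for all equilibria.

Now let $q$ be bounded. For $t\ge|\tau|$, set
$$\varphi_t=L_t-L_{t+\tau}+q_t\cdot(\xi_t-\xi_{t+\tau}).$$
By shift invariance, $\langle\varphi\rangle$ is the left side of (11). Apply (10) with $\pi'=\pi$ and $t'=t+\tau$.

If $\delta=0$, the integrals of $\varphi$ over $[|\tau|,T]$ are bounded above, so $\langle\varphi\rangle\le0$. If $\delta>0$, let $T\to\infty$ to get $\int_0^\infty e^{-\delta r}\varphi_{t+r}\,dr\le\Lambda_t$. A shift by $r$ changes an average over $[0,T_n]$ by $O(r/T_n)$. Taking means therefore gives $\langle\varphi\rangle/\delta\le(B/a)(1+\langle|q|\rangle)$. ∎

**Lemma 3** (no windup). *Assume A1–A3 and use the law (7). Put $T_0=(B+2B/a+2)/\kappa$ and $\delta_1=1/(BT_0^2)$. For $\delta\le\delta_1$, every equilibrium satisfies*

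$$|I_t|+I_t\cdot(I_{t+T_0}-I_t)\le C\,\Omega_t,\qquad \Omega_t=\frac{1+\|k\|}{\mu}+\int_0^\infty e^{-ar}|I_{t+r}-I_t|\,dr, \tag{A.1}$$

*where $C$ depends only on $B,a,\kappa$. Moreover, $I$ and $q$ are bounded, uniformly over these equilibria.*

*Proof.* Take $\pi'$ from A3 with $p=I_t/|I_t|$, or with any $p$ if $I_t=0$. Apply (10) with $t'=0$ and $T=T_0$, and divide by $\mu$. We have
$$|q_{t+r}/\mu-I_t|\le|I_{t+r}-I_t|+B\|k\|/\mu .$$
Replacing $q/\mu$ by $I_t$ on both sides therefore gives
$$I_t\cdot\int_0^{T_0}e^{-\delta r}(\xi_{t+r}-\xi'_r)\,dr\le\frac{2B}a|I_t|+C\,\Omega_t .$$
Removing the discount factor changes the integral by at most $\delta BT_0^2\le1$. By A3, the left side is then at least
$$I_t\cdot(I_{t+T_0}-I_t)+(\kappa T_0-B-1)|I_t|.$$
The choice of $T_0$ yields (A.1).

By A1, $C\,\Omega_t$ is at most a constant $C_1$. Hence
$$|I_{t+T_0}|^2-|I_t|^2\le2(C_1-|I_t|)+B^2T_0^2 .$$
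The right side is nonpositive when $|I_t|\ge C_2:=C_1+B^2T_0^2/2$. Induction over steps of length $T_0$ gives $|I_t|\le C_2+BT_0$ for all $t$. Finally, $|q|\le\mu|I|+B\|k\|$. ∎

**Lemma 4** (spectral measure). *Assume A1 and let $I$ be bounded. Fix a mean with $\langle|\xi|^2\rangle=\mathcal E$. Then $R(\tau)=\langle I_t\cdot I_{t+\tau}\rangle$ equals $\int e^{i\omega\tau}\Sigma(d\omega)$ for a symmetric nonnegative measure $\Sigma$ with*
$$\|\Sigma\|\le\sup|I|^2,\qquad\int\omega^2\,d\Sigma=\mathcal E,\qquad\int\omega^4\,d\Sigma\le B^2 .$$
*For the law (7), put $G(\omega)=\omega^2K(i\omega)$ and $G(0)=0$. Then*

$$\langle q_t\cdot(\xi_t-\xi_{t+\tau})\rangle=\int\operatorname{Re}\big[G(\omega)(1-e^{-i\omega\tau})\big]\,\Sigma(d\omega). \tag{A.2}$$

*Proof.* Extend $I$ to negative times as a bounded function with a bounded Lipschitz derivative. The function $R$ is continuous, even and positive definite, so Bochner's theorem gives $\Sigma$. Difference quotients of $I$ converge uniformly to $\xi$. Hence
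$$R'(\tau)=\langle I_t\cdot\xi_{t+\tau}\rangle,\qquad -R''(\tau)=\langle\xi_t\cdot\xi_{t+\tau}\rangle,$$
and in particular $\int\omega^2d\Sigma=\mathcal E$. Next,
$$\int(2-2\cos\omega\tau)^2\,d\Sigma=\langle|I_{t+\tau}-2I_t+I_{t-\tau}|^2\rangle\le B^2\tau^4 .$$
Dividing by $\tau^4$ and using Fatou's lemma bounds the fourth moment. Finally,
$$\langle q_t\cdot\xi_{t+\tau}\rangle=\mu R'(\tau)-\int R''(\tau+r)\,k(dr)=\int\overline{G(\omega)}\,e^{i\omega\tau}\,d\Sigma .$$
Taking real parts gives (A.2). ∎

We also record three facts about the cycling load. Replacing a relaxed control by its barycenter keeps the trajectory and does not raise the cost. For an ordinary control, $\eta_t=e^{-i\omega_0t}\zeta_t$ starts at $1$, and

$$|\eta_t|\le1,\qquad|\dot\eta_t|=|u_t-\zeta_t|,\qquad|x_t|\le\int_0^te^{-(t-r)}|v_r|\,dr. \tag{A.3}$$

The nominal plan has $\eta\equiv1$ and $x\equiv0$. Our estimates for this load are pathwise, so they also cover randomized controls.

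## Appendix B. Proofs of the tracking theorems

**Proof of Theorem 1.** By A1,

$$|I_{t+\tau}-I_t-\tau\xi_t|\le B\tau^2/2. \tag{B.1}$$

*Parts (i) and (ii).* Here $\delta=0$ and $\Lambda_T\le C(1+|I_T|)$. Define $W_T(\tau)=\int_0^T|I_{t+\tau}-I_t|^2dt$. Differentiation gives
$$W_T'(\tau)=|I_{T+\tau}|^2-|I_T|^2-|I_\tau|^2+2\int_0^TI_t\cdot(\xi_t-\xi_{t+\tau})\,dt .$$
Apply (10) with $\pi'=\pi$, $t=0$ and $t'=\tau$. It bounds the last integral by $(2B\tau+\Lambda_0+\Lambda_T)/\mu$. Since $W_T(0)=0$, we obtain

$$W_T(\tau)\le C\tau(1+|I_T|),\qquad0\le\tau\le1. \tag{B.2}$$

For (i), let $\pi^\circ$ be a plan with $I^\circ_T=o(T)$. Inequality (10) with $\pi'=\pi^\circ$ and $t=t'=0$ gives
$$\tfrac12|I_T|^2\le\int_0^TI_t\cdot\xi^\circ_t\,dt+O(T)=I_T\cdot I_T^\circ-\int_0^T\xi_t\cdot I_t^\circ\,dt+O(T)=o(T^2).$$
So $I_T=o(T)$, and $W_T(\tau)=o(T)$ by (B.2). Now (B.1) gives $\sqrt{\mathcal E}\le B\tau/2$ for every $\tau\in(0,1]$. Hence $\mathcal E=0$.

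For (ii), Lemma 3 bounds $I$, so $W_\infty(\tau)\le C\tau$. We may assume $\varepsilon\le B$, and we set $\tau=\varepsilon/B$. By (B.1), $|\xi_t|\ge\varepsilon$ implies $|I_{t+\tau}-I_t|\ge\tau\varepsilon/2$. The set of such $t$ thus has measure at most $4C/(\tau\varepsilon^2)=4CB\varepsilon^{-3}$. Since $\xi$ is Lipschitz, it follows that $\xi_t\to0$.

*Part (iii).* In this part, constants depend only on $B,a,\kappa$. Let $\delta\le\delta_1$, so that $I$ is bounded. Fix a mean as in Lemma 4, and set
$$V(\tau)=\langle|I_{t+\tau}-I_t|^2\rangle=2R(0)-2R(\tau),\qquad X=\frac1\mu+\langle|I|\rangle .$$
The left side of (11) equals $\mu V'(\tau)/2$. Integrating, we get

$$V(\tau)\le(2B/a)\,\delta X\tau,\qquad\tau\ge0. \tag{B.3}$$

Now take the mean of (A.1). We have $\langle I_t\cdot(I_{t+T_0}-I_t)\rangle=-V(T_0)/2$ and $\langle|I_{t+r}-I_t|\rangle\le\sqrt{V(r)}$. With (B.3), this gives
$$X\le C\big(1/\mu+\delta X+\sqrt{\delta X}\big).$$
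Choose $\delta_0\le\delta_1$ with $C\delta_0\le1/4$. Using $C\sqrt{\delta X}\le X/4+C^2\delta$, we obtain $X\le2C/\mu+2C^2\delta$.

Put $\beta=\delta/\mu+\delta^2$. Then (B.3) becomes $V(\tau)\le C\beta\tau$, and (B.1) gives
$$\sqrt{\mathcal E}\le C\sqrt{\beta/\tau}+B\tau/2 .$$
Take $\tau=\beta^{1/3}$, or let $\tau\to0$ if $\delta=0$. This proves (12).

*Part (iv).* Let $A=(\delta/\mu)^{1/3}\le1$. In (3) take $n_0=1$, $a_1=A$, $\omega_0=1/A$ and $c=1$, with $y=0$.

Every plan has $|L|\le3$, $|\xi|\le2$ and $|\dot\xi|\le2+A(\omega_0+2)\le5$. When a control is copied, the differences in $\zeta$ and in $x$ are each at most $2e^{-r}$. This gives A2 with $B=6$ and $a=1$. The controls $u=0$, $v=\pm1$ give A3 with $\kappa=1$.

The nominal plan has $\xi_t=A\cos\omega_0t$ and $q_t=\mu A^2\sin\omega_0t$. Therefore $A|q_t|\le\delta$ and $|q_t|\le(\mu\delta^2)^{1/3}\le1$. The excess cost of any deviation is then at least
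$$\int_0^\infty e^{-\delta t}\big(|\dot\eta_t|-\delta|\eta_t-1|+|v_t|-|x_t|\big)\,dt .$$
This is nonnegative, by $|\eta_t-1|\le\int_0^t|\dot\eta|$, (A.3) and Fubini's theorem. So the nominal plan is a Nash equilibrium, and it has $\mathcal E=A^2/2$. ∎

**Proof of Theorem 2.** Let $N_T^2=\int_{T-H}^T|q_t|^2dt$. Since $|q_{t+H}|\le|q_t|+\mu B$, we have $\Lambda_T\le C(1+N_T)$. The law (8) gives
$$2\mu\,q_t\cdot\xi_t=|q_t|^2-|q_{t-H}|^2+\mu^2|\xi_t|^2 .$$
Let $\pi^\circ$ be a plan with $\mathcal E=0$. Then $\int_0^T|\xi^\circ|=o(T)$. By (10) with $\pi'=\pi^\circ$ and $t=t'=0$,
$$\frac{N_T^2}{2\mu}\le\int_0^Tq_t\cdot\xi_t\,dt\le\int_0^Tq_t\cdot\xi_t^\circ\,dt+O(T)=o(T^2).$$
Thus $N_T=o(T)$. Next, (8) gives
$$\int_0^Tq_t\cdot(\xi_t-\xi_{t+H})\,dt=\mu\int_0^T|\xi_t|^2dt-\int_{T-H}^Tq_t\cdot\xi_{t+H}\,dt .$$
By (10) with $\pi'=\pi$, $t=0$ and $t'=H$, the left side is at most $2BH+\Lambda_0+\Lambda_T$. Hence $\int_0^T|\xi|^2\le C(1+N_T)=o(T)$. ∎

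## Appendix C. Proof of the multiplier theorem

**Proof of Lemma 2.** Write $K_n=K(in\omega_0)$. Along the nominal plan, $q_t$ equals $\sum_na_n\operatorname{Re}[K_ne^{in\omega_0t}]$ plus an exponentially decaying term. For $|\eta|\le1$, define
$$P(t,\eta)=q_t\operatorname{Re}\sum_na_ne^{in\omega_0t}\eta^n,\qquad\Gamma(\eta)=\tfrac12\sum_na_n^2\operatorname{Re}[\overline{K_n}\eta^n].$$

Condition (13) says that $\Gamma\ge\Gamma(1)$ on the unit circle. Since $\Gamma$ is harmonic, the same holds on the disc.

The function $U(t,\eta)=\int_0^t(P(r,\eta)-\Gamma(\eta))\,dr$ is a polynomial in $\eta$ and $\bar\eta$. Its coefficients are bounded in $t$, because $q_re^{in\omega_0r}-a_n\overline{K_n}/2$ has a bounded primitive. Hence $|\nabla_\eta U|\le C_0$ on the disc. Along any trajectory,
$$\begin{aligned}\int_0^T[P(t,\eta_t)-P(t,1)]\,dt&=\int_0^T[\Gamma(\eta_t)-\Gamma(1)]\,dt+U(T,\eta_T)-U(T,1)-\int_0^T\nabla_\eta U\cdot\dot\eta_t\,dt\\&\ge-2C_0\int_0^T|\dot\eta_t|\,dt .\end{aligned}$$
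By (A.3), we also have $\int_0^Tq_tx_t\,dt\ge-\sup|q|\int_0^T|v_t|\,dt$.

Take $c\ge\max(2C_0,\sup|q|)$. Then the undiscounted excess cost $Y(T)$ of any deviation is nonnegative for every $T$. For $\delta>0$, the discounted excess equals $\delta\int_0^\infty e^{-\delta T}Y(T)\,dT$, which is also nonnegative. ∎

We use the following observation twice.

**(N)** If $M$ in (14) vanishes on an open interval $Q$, then $b=0$ and $\nu=0$.

Indeed, we may take $Q$ bounded, and $\int_Q\operatorname{Re}m(\omega,\tau)\,d\omega>0$ for every $\tau\in[-\infty,\infty]$. This forces $\nu=0$, and then $b=0$.

**Lemma 5** (duality). *Let $K$ be of the form (7), and let $0\le\varepsilon<1$. At least one of the following holds.*

*(a) There are $\omega_0>0$, finitely many real $a_n$ not all zero, and complex $d_n$ with $|d_n|\le\varepsilon$, such that (13) holds with $K(in\omega_0)(1+d_n)$ in place of $K(in\omega_0)$.*

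*(b) Some nonzero $M\in\mathcal M$ has $\operatorname{Re}[MK]\ge\varepsilon|MK|$ for all $\omega\ne0$.*

*Proof.* Suppose that (a) fails.

*Step 1: multipliers on a grid.* For an integer $N\ge1$, let $\omega_n=n/N$ for $1\le n\le N^2$. Let $Z$ be the set of vectors with entries $z_n=a_n^2(1+d_n)$, where $\sum a_n^2=1$ and $|d_n|\le\varepsilon$. This set is convex and compact. For a probability measure $\rho$ on $[-\pi N,\pi N]$, put
$$\Psi(z,\rho)=\int\sum_n\operatorname{Re}\big[z_nK(i\omega_n)(1-e^{-i\omega_n\tau})\big]\,\rho(d\tau).$$
The integrand has period $2\pi N$ in $\tau$. Since (a) fails, $\max_\rho\Psi(z,\rho)>0$ for each $z\in Z$. By compactness and the minimax theorem, some $\rho_N$ has $\Psi(z,\rho_N)>0$ for all $z\in Z$.

Let $M_N(\omega)=\int(1-e^{-i\omega\tau})\rho_N(d\tau)$. Then

$$\operatorname{Re}\big[(1+d)K(i\omega_n)M_N(\omega_n)\big]>0\qquad\text{for }1\le n\le N^2,\ |d|\le\varepsilon. \tag{C.1}$$

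The function $M_N$ has the form (14), with parameters $(b_N,\nu_N)\ne0$ and $\nu_N$ supported in $[-\pi N,\pi N]$. Rescale it so that $|b_N|+\|\nu_N\|=1$.

Along a subsequence, $b_N\to b$ and $\nu_N\to\nu$ weakly on the compact space $[-\infty,\infty]$. Then $|b|+\|\nu\|=1$. By (N), the corresponding $M\in\mathcal M$ is nonzero.

*Step 2: passage to the limit.* Fix a complex $d$ with $|d|\le\varepsilon$, and a smooth $\varphi\ge0$ with compact support in $(0,\infty)$. Set $\psi(\omega)=(1+d)\varphi(\omega)K(i\omega)$, and define
$$F(\tau)=\int\psi(\omega)e^{-i\omega\tau}d\omega,\qquad F_N(\tau)=\frac1N\sum_n\psi(\omega_n)e^{-i\omega_n\tau}.$$
For large $N$, Poisson summation gives $F_N(\tau)=\sum_{l\in\mathbb Z}F(\tau+2\pi Nl)$. Since $F$ is a Schwartz function, the $C^2$ norm of $F_N-F$ on $[-\pi N,\pi N]$ tends to zero.

Define
$$\mathcal SF(\tau)=\Big(F(0)-F(\tau)+\frac{\tau F'(0)}{1+\tau^2}\Big)\frac{1+\tau^2}{\tau^2}.$$
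This function extends continuously to $[-\infty,\infty]$, where it equals $\int\psi(\omega)m(\omega,\tau)\,d\omega$. By Taylor's formula, $\mathcal SF_N-\mathcal SF\to0$ uniformly on $[-\pi N,\pi N]$. Therefore
$$\frac1N\sum_n\psi(\omega_n)M_N(\omega_n)=-b_NF_N'(0)+\int\mathcal SF_N\,d\nu_N\ \longrightarrow\ -bF'(0)+\int\mathcal SF\,d\nu=\int\psi M\,d\omega .$$

By (C.1), the limit has nonnegative real part. Since $\varphi$ is arbitrary and $MK$ is continuous, $\operatorname{Re}[(1+d)MK]\ge0$ for $\omega>0$. Minimizing over $d$ gives (b) for $\omega>0$. Complex conjugation gives it for $\omega<0$. ∎

**Proof of Theorem 3.** *Part (i).* Suppose that some population has equilibria with discount rates $\delta_n\to0$ and errors $\mathcal E_n\ge\varepsilon>0$. By Lemmas 3 and 4, their spectral measures have bounded masses and bounded fourth moments.

A subsequence converges weakly to a measure $\Sigma$ with finite fourth moment. Integrals of continuous functions of size $O(1+\omega^2)$ converge along it. Hence $\int\omega^2d\Sigma\ge\varepsilon$. By (11) and (A.2),
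$$\Phi(\tau):=\int\operatorname{Re}\big[G(\omega)(1-e^{-i\omega\tau})\big]\,d\Sigma\le0\quad\text{for all }\tau .$$

The function $\Phi$ is $C^2$ and has a maximum at $\tau=0$. Thus
$$\int\operatorname{Re}[i\omega G]\,d\Sigma=\Phi'(0)=0,\qquad\int\omega^2\operatorname{Re}G\,d\Sigma=\Phi''(0)\le0 .$$
Averaging $\Phi$ over $[-T,T]$ and letting $T\to\infty$ gives $\int\operatorname{Re}G\,d\Sigma\le0$, because $G(0)=0$.

These facts show that $\int\operatorname{Re}[G(\omega)m(\omega,\tau)]\,d\Sigma\le0$ for every $\tau\in[-\infty,\infty]$. Since $|m|\le C(1+\omega^2)$, Fubini's theorem gives $\int\operatorname{Re}[GM]\,d\Sigma\le0$.

The integrand is positive for $\omega\ne0$ and zero at $\omega=0$. So $\Sigma$ is concentrated at $0$, which contradicts $\int\omega^2d\Sigma\ge\varepsilon$.

*Part (ii).* Apply Lemma 5 with $\varepsilon=0$. Alternative (b) is excluded by hypothesis, so (a) holds and Lemma 2 applies.

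*Part (iii).* For $\varepsilon<1$ and $\Delta\in\mathcal D_\varepsilon$, the law $K(1+\Delta)$ has the form (7), with gain $\mu(1+\Delta(0))>0$. If $\operatorname{Re}[MK]>\varepsilon|MK|$, then $\operatorname{Re}[MK(1+\Delta)]>0$. By (i), the left side of (15) is at least the right side.

Conversely, suppose that $K(1+\Delta)$ is universal for all $\Delta\in\mathcal D_{\varepsilon_1}$, and let $0<\varepsilon'<\varepsilon<\varepsilon_1$. We show that $\varepsilon'$ belongs to the set on the right of (15).

First, alternative (a) of Lemma 5 is impossible. Suppose it held, and put $d_{-n}=\overline{d_n}$. For small $\gamma>0$, consider
$$\Delta(s)=\sum_{1\le|n|\le n_0}\frac{c_n\gamma}{s-in\omega_0+\gamma}.$$
The conditions $\Delta(in\omega_0)=d_n$ form a linear system whose matrix tends to the identity as $\gamma\to0$. Its unique solution has $c_{-n}=\overline{c_n}$ and $c_n\to d_n$. At each point of the imaginary axis, all but at most one of the terms of $\Delta$ are uniformly $O(\gamma)$. Hence $\Delta\in\mathcal D_{\varepsilon_1}$ for small $\gamma$. Lemma 2 then shows that $K(1+\Delta)$ is not universal, a contradiction.

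So some nonzero $M\in\mathcal M$ has $\operatorname{Re}[MK]\ge\varepsilon|MK|$. It remains to make the inequality strict.

Since $K$ is itself universal, Lemma 2 with one harmonic shows that it has no zeros on the imaginary axis. As $K$ is rational, $sK'(s)/K(s)$ is bounded on that axis. Thus $K(i\omega)/K(ir\omega)\to1$ uniformly in $\omega\ne0$ as $r\to1$. Fix $\varepsilon''\in(\varepsilon',\varepsilon)$. For some $r_0>1$,
$$\operatorname{Re}[M(r\omega)K(i\omega)]\ge\varepsilon''|M(r\omega)K(i\omega)|\qquad\text{for }1\le r\le r_0,\ \omega\neq0.$$

The function $\widetilde M(\omega)=\int_1^{r_0}M(r\omega)\,dr$ is continuous and negative definite, so it lies in $\mathcal M$. By (N), $\int_1^{r_0}|M(r\omega)|\,dr>0$ for $\omega\ne0$. Therefore
$$\operatorname{Re}[\widetilde MK]\ge\varepsilon''|K|\int_1^{r_0}|M(r\omega)|\,dr>\varepsilon'|\widetilde MK|\qquad\text{for all }\omega\ne0 .$$
Letting $\varepsilon'\uparrow\varepsilon_1$ proves (15). ∎
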